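# Exact Linearisations with Few Inequalities for Mixed-Integer Quadratic Programs with Bounded Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many linear inequalities must be added to a bounded mixed-integer quadratic program so that each product involving an integer variable is represented exactly by a variable of its own. Bit representation uses four inequalities per product and per bit. We show that $1+o(1)$ per product are necessary and sufficient as the number $p$ of integer variables grows, provided that each has at most $p^c$ bits, where $c>0$ is a small absolute constant. If instead the integer variables and their bounds are fixed, and the number of continuous variables grows, the answer is $1+\Theta(p^{-1/2})$ per product. For a single integer variable with upper bound $u$, it tends to exactly $4-2/(\lfloor u/2\rfloor+1)$. We also show, for integer bounds equal to $2^k-1$, that the dependence on the number of bits returns if the linear programming relaxation must imply that of Harjunkoski *et al.* in the space that includes the bits.

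**Keywords:** mixed-integer nonlinear programming, linearisation, bit representation, extended formulations

## 1 Introduction

A *mixed-integer quadratic program* (MIQP) with bounded variables is often attacked by introducing a variable $X_{ij}$ for each product $x_ix_j$. When at least one factor is integer, the equation $X_{ij}=x_ix_j$ can be enforced exactly with linear constraints and binary variables. The resulting formulation serves every quadratic objective or constraint built from these products, and it accepts cutting planes in the $X$ variables.

Galli & Letchford [10] compared several such formulations. The best in their experiments was a strengthened version of the one of Harjunkoski *et al.* [13], and they suggest that its small size is the reason. It has $O(nL)$ inequalities, where $n$ is the number of variables and $L$ is the total number of bits. Here we ask how far this size can be reduced.

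Our main result is that, asymptotically, *one* inequality per product is enough. This holds when the number $p$ of integer variables tends to infinity and each has at most $p^c$ bits. The bits are the only variables that need to be declared integer. The constant one is optimal, even if arbitrary additional integer variables are allowed. To our knowledge, the result is new even for 0-1 quadratic programs, where it gives $(\frac12+o(1))n^2$ inequalities.

We also show that both hypotheses are needed in some form. The exponent $c$ must be less than 1. When $p$ and the integer bounds are fixed, and there are many continuous variables, the excess over one inequality per product is of order exactly $p^{-1/2}$. For $p=1$ we find the minimum size up to an additive term that depends only on the bound. These results concern size alone, and we make no claim about solution times.

Earlier work is recalled in Section 2. Sections 3 and 4 treat the cases of many and few integer variables. Section 5 deals with the strength of the linear programming (LP) relaxation, and Section 6 lists some open questions.

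We use the following notation. Let $N=\{1,\dots,n\}$, let $I=\{1,\dots,p\}$ index the integer variables, where $p\ge1$, and let $\bar n=n-p$. The bounds $u_i$ are positive integers. For $i\in I$, the variable $x_i$ has $\lfloor\log_2u_i\rfloor+1$ bits. The maximum of these numbers is $k$ and their sum is $L$. We study the set

$$F=\big\{(x,X):\ 0\le x\le u,\ \ x_i\in\mathbb Z\ (i\in I),\ \ X_{ij}=x_ix_j\ (i\in I,\ i\le j\le n)\big\},$$

in which the number of products is

$$\pi=\binom{p+1}{2}+p\bar n .$$

Products of two continuous variables are left out, since they have no exact mixed-integer linear formulation. Any linear constraints of the MIQP can simply be appended.

A *linearisation* is a finite rational linear system in $x$, $X$ and auxiliary variables, with some variables declared integer, whose solution set projects onto $F$. We assume that it contains the bounds $0\le x\le u$. Its *size* is the number of its other inequalities, including bounds on the other variables. Equations are not counted, but Theorem 1 remains true if they are. We let $\phi$ denote the minimum size of a linearisation.

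## 2 Literature Review

We first go through the known linearisations by date, and then name the sources of the ideas that we borrow.

In 1967, Watters [19] introduced the substitution $x_i=\sum_s2^s\tilde x_{is}$, with binary variables $\tilde x_{is}$.

In 1974, Glover & Woolsey [12] modelled a product of two binary variables by

$$X_{ij}\ge0,\quad X_{ij}\le x_i,\quad X_{ij}\le x_j,\quad X_{ij}\ge x_i+x_j-1. \tag{1}$$

Aggregation reduces this to two inequalities per product, plus $2n$ more. One keeps $0\le X_{ij}\le1$ and adds, for each $i$,

$$\sum_{j\ne i}x_j-(n-1)(1-x_i)\ \le\ \sum_{j\ne i}X_{ij}\ \le\ (n-1)x_i .$$

In 1975, Glover [11] gave much smaller formulations that are tailored to one objective function. They do not contain the individual products, so they are not linearisations in our sense.

In 1976, McCormick [16] extended (1) to general bounds. This takes four inequalities per product, but in general it yields only a relaxation.

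In 1997, Harjunkoski *et al.* [13] restored exactness by writing $X_{ij}=\sum_s2^sy_{isj}$ and imposing

$$0\le y_{isj}\le u_j\tilde x_{is},\qquad 0\le x_j-y_{isj}\le u_j(1-\tilde x_{is}). \tag{2}$$

This approach was developed by Billionnet *et al.* [2] in 2008.

In 2012, Adams & Henry [1] treated products of general functions of discrete variables, using logarithmically many binary variables.

In 2019, Galli & Letchford [10] extended (2) to all bounded MIQPs, strengthened it, and studied the associated convex hull. In each of the exact formulations in [1, 2, 10, 13], the number of inequalities per product grows at least logarithmically with the bounds.

In 2026, Liu [14] showed that linear extended formulations of a Cartesian product of polytopes can save a constant fraction of the inequalities needed for the factors separately. (He credits the first example of any saving to Shitov.) Our savings also come from treating many objects jointly, but they rely on integrality.

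Our constructions adapt ideas from two other fields. The shift pattern in Lemma 2 is that of the zigzag storage codes of Tamo *et al.* [18]. The use of exterior algebra in Theorem 2 follows work on regenerating codes [7, 8]. Lemma 4 is a rectangular matrix multiplication scheme of the kind found by Brockett & Dobkin [3] and Coppersmith [5]. We prove it with the group-algebra method of Cohn *et al.* [4], because we need leading constant one, polynomial block size and small coefficients at the same time. The tools behind our lower bounds are credited where they are used.

## 3 Many Integer Variables

This section proves the main result. After some preparation in Subsection 3.1, we treat variables with very few bits in Subsection 3.2. We reduce the general case to that one in Subsection 3.3, and combine the pieces in Subsection 3.4.

### 3.1 Multipliers

An *$(a,b,k)$-multiplier* is a rational linear system, without integrality conditions, in variables $\beta\in\mathbb R^{a\times k}$, $y\in\mathbb R^b$, $Z\in\mathbb R^{a\times b}$ and possibly others. It must have the following property. Whenever $\beta$ is fixed to a 0-1 matrix and $y$ to a point of $[-1,1]^b$, the system is feasible, and every solution satisfies

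$$Z=xy^T,\qquad\text{where } x_i=\sum_{s=0}^{k-1}2^s\beta_{is}.$$

Let $\mu(a,b,k)$ be the least number of inequalities in such a system. By scaling $y$ and $Z$, we can replace $[-1,1]$ with any bounded interval at no cost.

We will use three simple facts. First, the analogue of (2) for the interval $[-1,1]$ gives

$$\mu(a,b,k)\le4abk. \tag{3}$$

Second, $\mu$ is non-decreasing in each argument, since surplus inputs can be fixed to zero. It is also subadditive in $a$ and in $b$, since $Z$ can be cut into blocks. Third, a Boolean circuit with binary inputs can be simulated with continuous variables and at most four inequalities per gate. One uses (1) for an AND gate and an equation for a NOT gate.

The first lemma lets us switch equations on and off for about one inequality each.

**Lemma 1** *Let $\mathcal T$ be a set of 0-1 vectors, let $f_1,\dots,f_m$ be linear forms, let $S_t\subseteq\{1,\dots,m\}$ for $t\in\mathcal T$, and let $M>0$. There is a linear system with $m+2|\mathcal T|$ inequalities that behaves as follows when a vector $\beta$ of variables is fixed to some $t\in\mathcal T$. It implies that $f_\nu=0$ for all $\nu\in S_t$. It can be satisfied whenever these equations hold and $|f_\nu|\le M$ for all $\nu$.*

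**Proof.** Introduce variables $\lambda_t\ge0$ with $\sum_t\lambda_t=1$ and $\sum_t\lambda_t\,t=\beta$. If $\beta=t$, then $\lambda_t=1$, because $t$ is a vertex of the unit cube. Now add

$$f_\nu\ge-M\sum_{t:\,\nu\notin S_t}\lambda_t\quad(\nu=1,\dots,m),\qquad \sum_{\nu\in S_t}f_\nu\le mM(1-\lambda_t)\quad(t\in\mathcal T).$$

When $\lambda_t=1$, the forms indexed by $S_t$ are non-negative and have a non-positive sum, so they vanish. All the remaining inequalities follow from $|f_\nu|\le M$. □

When applying Lemma 1, we identify an integer vector with its string of bits.

### 3.2 The case of few bits

The next construction enforces all but a fraction $1/r$ of the products directly. Which products are missed depends on $x$, but a fixed family of checksums always recovers them.

**Lemma 2** *Let $r\ge2$ be an integer and let $\tau=2^{ak}$. If $b$ is a multiple of $r^\tau$, then*

$$\mu(a,b,k)\le(a+r)b+2\tau+\mu(a,b/r,k).$$

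**Proof.** Let $\mathcal T=\{0,\dots,2^k-1\}^a$ be the set of the $\tau$ possible values of $x$. Index the entries of $y$ and the columns of $Z$ by the elements $\omega$ of $b/r^\tau$ disjoint copies of the group $\mathbb Z_r^{\mathcal T}$. Thus $\omega$ has a coordinate $\omega_t\in\mathbb Z_r$ for each $t\in\mathcal T$. Let $e_t$ be the corresponding unit vector. Additions take place within a copy.

Write $Z_0(\omega)=y(\omega)$, and put $t_0=1$ for every $t\in\mathcal T$. Introduce variables $v_l(\omega)$ for $l=1,\dots,r-1$, and define the linear forms

$$w_i(\omega)=Z_i(\omega)-\sum_{t\in\mathcal T}\ \sum_{l=1}^{r-1}t_i\,v_l(\omega-le_t)\qquad(i=0,\dots,a). \tag{4}$$

There are $(a+r)b$ forms $v_l(\omega)$ and $w_i(\omega)$ in total. We apply Lemma 1, with $M=2^k(1+r\tau)$, to impose the following rule:

$$\text{if } x=t \text{ and } \omega_t\ne0,\ \text{ then all } v_l(\omega) \text{ and all } w_i(\omega) \text{ are zero.} \tag{5}$$

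Next, partition the indices into the $b/r$ cosets $C$ of the subgroup generated by $(1,\dots,1)$. We use an $(a,b/r,k)$-multiplier to impose

$$\sum_{\omega\in C}Z_i(\omega)=x_i\sum_{\omega\in C}y(\omega)\qquad\text{for all } C \text{ and } i=1,\dots,a. \tag{6}$$

The number of inequalities is as claimed.

Consider any solution with $x=t$, and let $\omega_t\ne0$. For $t'\ne t$, the $t$-coordinate of $\omega-le_{t'}$ is still non-zero, so $v_l(\omega-le_{t'})=0$ by (5). Likewise $v_l(\omega-le_t)=0$ unless $l=\omega_t$. Hence (4) reduces to

$$w_i(\omega)=Z_i(\omega)-t_i\,v_{\omega_t}(\omega-\omega_te_t). \tag{7}$$

The left-hand side is zero by (5). Taking $i=0$ shows that the $v$ variable in (7) equals $y(\omega)$. Therefore $Z_i(\omega)=t_iy(\omega)$ for all $i$. Each coset contains exactly one index with $\omega_t=0$, and (6) gives the same equation for that index. So $Z=ty^T$.

It remains to show feasibility. Given $t$ and $y$, put $Z=ty^T$. Set $v_l(\omega)=y(\omega+le_t)$ if $\omega_t=0$, and $v_l(\omega)=0$ otherwise. Then (7) holds whenever $\omega_t\ne0$, and its right-hand side is zero. So (5) and (6) hold, and every form is at most $M$ in absolute value. □

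To measure the cost per product on large blocks, we define

$$\rho(h,k)=\sup\left\{\frac{\mu(a,b,k)}{ab}:\ a,b\ge h\right\}.$$

This quantity is non-increasing in $h$ and non-decreasing in $k$.

**Corollary 1** *If $k\ge2$ and $h=k^{1+2\cdot2^{k^4}}$, then $\rho(h,k)\le1+O(1/k)$.*

**Proof.** Take $r=k^2$, $a=k^3$ and $b=r^\tau$. Lemma 2 and (3) give

$$\frac{\mu(a,b,k)}{ab}\le1+\frac ra+\frac{2\tau}{ab}+\frac{4k}{r}\le1+\frac6k .$$

Since $h=kb\ge ka$, a matrix with both sides at least $h$ can be covered by $a\times b$ blocks whose total area is at most $(1+1/k)^2$ times its own. □

### 3.3 Reducing the number of bits

The matrix $xy^T$ is the product of the bit matrix $\beta$ and the matrix with rows $2^sy^T$. We will rearrange this product so that it takes roughly one multiplication per entry, each by a small integer. We begin with a combinatorial lemma.

**Lemma 3** *For every integer $K\ge2$, there is a vector space $G$ over $\mathbb F_2$ with $K^2\le|G|\le K^{32}$, and there are $K$ decompositions $G=U_s\oplus V_s$ with $|U_s|=|V_s|$, such that the set*

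$$J=\bigcup_{s\ne s'}(U_s+V_{s'})$$

*has at most $|G|/K$ elements.*

**Proof.** Let $d=\lceil3\log_2K\rceil$ and $\ell=4d$. A Hamming ball of radius $d$ in $\{0,1\}^\ell$ has at most $2^{H(1/4)\ell}\le2^{0.82\ell}$ points, where $H$ is the binary entropy function. Since $2^{0.18\ell}\ge K$, we can greedily choose $K$ words $z^s\in\{0,1\}^\ell$ at pairwise distance at least $d$.

Let $G$ have a basis consisting of vectors $e_{\nu,0}$ and $e_{\nu,1}$ for $\nu=1,\dots,\ell$. Then $|G|=2^{8d}$ lies in the stated range. Let $U_s$ be spanned by the vectors $e_{\nu,z^s_\nu}$, and let $V_s$ be spanned by the other basis vectors.

At each position where $z^s$ and $z^{s'}$ differ, $U_s$ and $V_{s'}$ use the same basis vector. So $U_s+V_{s'}$ has codimension at least $d$ when $s\ne s'$. It follows that $|J|\le K^22^{-d}|G|\le|G|/K$. □

**Lemma 4** *For every $k\ge2$, there are positive integers $A,B\le k^{O(1)}$ and $R\le(1+3/k)AB$, and an identity*

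$$PY=\sum_{\nu=1}^Rf_\nu(P)\,g_\nu(Y)\,E_\nu\qquad(P\in\mathbb R^{A\times k},\ Y\in\mathbb R^{k\times B}). \tag{8}$$

*Here $f_\nu$ and $g_\nu$ are rational linear forms, the $E_\nu$ are rational matrices, and all coefficients of the $f_\nu$ lie in $\{0,\pm1\}$.*

**Proof.** Apply Lemma 3 with $K=k$ to obtain $G=U_s\oplus V_s$ and $J$. Apply it again with $K=|G|$ to obtain decompositions $G'=U'_g\oplus V'_g$, indexed by $g\in G$, and a set $J'$. Let $D=G\setminus J$, $B=|G'|^{1/2}$ and $A=|D|B$.

Index the rows of $P$ by pairs $(g,i)$, with $g\in D$ and $1\le i\le B$. For each $s$, write $g=\alpha_{gs}+\delta_{gs}$, with $\alpha_{gs}\in U_s$ and $\delta_{gs}\in V_s$. List the elements of $U'_g$ as $\alpha'_{g1},\dots,\alpha'_{gB}$, and those of $V'_g$ as $\delta'_{g1},\dots,\delta'_{gB}$. In the real group algebra of $G\times G'$, define

$$\hat P=\sum_{g\in D}\sum_{i,s}P_{(g,i),s}\,[\alpha_{gs},\alpha'_{gi}],\qquad \hat Y=\sum_{g\in D}\sum_{s,j}Y_{sj}\,[\delta_{gs},\delta'_{gj}].$$

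Multiplying the term $(g,i,s)$ of $\hat P$ by the term $(g',s',j)$ of $\hat Y$ gives a contribution at the group element

$$(\alpha_{gs}+\delta_{g's'},\ \alpha'_{gi}+\delta'_{g'j}).$$

If $s\ne s'$, the first component lies in $J$. If $g\ne g'$, the second lies in $J'$. Otherwise the element is $(g,\alpha'_{gi}+\delta'_{gj})$, and it determines $g$, $i$ and $j$. Hence the coefficient of this element in $\hat P\hat Y$ is $(PY)_{(g,i),j}$, provided that $\alpha'_{gi}+\delta'_{gj}\notin J'$.

By Fourier inversion, every coefficient of $\hat P\hat Y$ is a rational combination of the $|G||G'|$ products $\chi(\hat P)\chi(\hat Y)$, where $\chi$ runs over the characters of $G\times G'$. These characters take the values $\pm1$, and each entry of $P$ occurs once in $\hat P$. So the forms $\chi(\hat P)$ have coefficients $\pm1$.

The remaining $|D||J'|$ entries of $PY$ are computed directly, with $k$ products each. Since $AB=|D||G'|$, we obtain

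$$\frac R{AB}=\frac{|G|}{|D|}+\frac{k|J'|}{|G'|}\le\frac1{1-1/k}+\frac k{|G|}\le1+\frac3k.\qquad\square$$

We can now replace $k$ by $O(\log k)$ at almost no cost.

**Lemma 5** *There is an absolute constant $C\ge1$ such that, for all $k\ge2$ and $h\ge1$,*

$$\rho(k^Ch,\,k)\le\Big(1+\frac{10}k\Big)\Big(\rho(h,k')+\frac1k\Big),\qquad\text{where } k'=\lceil C\log_2k\rceil .$$

**Proof.** Take $A$, $B$ and $R$ from Lemma 4. We first construct an $(Aa,Bb,k)$-multiplier. Cut $\beta$ into matrices $P^1,\dots,P^a$ with $A$ rows each, and cut $y$ into vectors $y^1,\dots,y^b$ of length $B$. Let $Y^j$ have rows $2^s(y^j)^T$, for $s=0,\dots,k-1$. Block $(i,j)$ of $xy^T$ is then $P^iY^j$. By (8), it suffices to represent, for each $\nu$, the $ab$ products

$$f_\nu(P^i)\,g_\nu(Y^j)\qquad(1\le i\le a,\ 1\le j\le b). \tag{9}$$

The number $f_\nu(P^i)+Ak$ is an integer between $0$ and $2Ak$. It therefore has at most $k'$ bits, if $C$ is large enough. These bits are computed from $P^i$ by an addition circuit with $k^{O(1)}$ gates, which we simulate as in Subsection 3.1. The numbers $g_\nu(Y^j)$ are linear in $y$ and hence bounded.

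For each $\nu$, we feed these data into an $(a,b,k')$-multiplier. Subtracting $Ak\,g_\nu(Y^j)$ from its outputs gives (9). Thus, for an absolute constant $C_0$,

$$\mu(Aa,Bb,k)\le R\big(\mu(a,b,k')+ak^{C_0}\big).$$

Now let $a',b'\ge k^Ch$, and put $a=\lceil a'/A\rceil$ and $b=\lceil b'/B\rceil$. If $C$ is large enough, then $a,b\ge\max\{h,k^{C_0+1}\}$ and $ABab\le(1+1/k)^2a'b'$. Therefore

$$\frac{\mu(a',b',k)}{a'b'}\le\Big(1+\frac3k\Big)\Big(1+\frac1k\Big)^2\Big(\rho(h,k')+\frac1k\Big).$$

Finally, $(1+3/k)(1+1/k)^2\le1+10/k$ for $k\ge2$. □

### 3.4 The minimum size

We need one general lower bound. Its second part adapts the midpoint argument of Lubin *et al.* [15].

**Proposition 1** *We always have $\phi\ge\pi-p$ and $\phi\ge\sum_{i\in I}\log_2(u_i+1)-n$.*

**Proof.** Take a linearisation of size $m$. For a point $v$ that satisfies its equations, let $\sigma(v)\in\mathbb R^{n+m}$ consist of $x$ and the $m$ slacks.

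We claim that $X$ is an affine function of $\sigma(v)$. If not, some direction preserves the equations and $\sigma$, but changes $X$. Since the system is rational, this direction can be chosen integral. Adding it to a solution gives another solution with the same $x$ and a different $X$, which is impossible.

It follows that $\dim F\le n+m$. On the other hand, the functions $1$, $x_i$ and $x_ix_j$ (for $i<j$) are linearly independent on $\{0,1\}^n$. So $\dim F\ge n+\pi-p$, which gives the first bound.

For the second, consider the group of directions that preserve the equations and the integrality conditions. It is the sum of a linear space and a group generated by finitely many rational vectors. Its image $\Gamma$ under the linear part of $\sigma$ is thus the sum of a linear space and a free abelian group of rank at most $n+m$. Hence $|\Gamma/2\Gamma|\le2^{n+m}$.

Suppose that $\prod_{i\in I}(u_i+1)>2^{n+m}$. Then there are solutions $v$ and $v'$ that differ in some $x_i$ with $i\in I$, and satisfy $\sigma(v')-\sigma(v)\in2\Gamma$. So some point satisfies the equations and the integrality conditions, and has image $\frac12(\sigma(v)+\sigma(v'))$. Its slacks are non-negative, so it is a solution. By the claim, its $(x,X)$ part is the midpoint of those of $v$ and $v'$. This violates $X_{ii}=x_i^2$. □

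**Theorem 1** *There is an absolute constant $c>0$ such that, as $p\to\infty$ with $k\le p^c$,*

$$\phi=(1+o(1))\,\pi,$$

*uniformly in $\bar n$ and the bounds. More precisely, there is a linearisation of size at most $\big(1+O((\log\log p)^{-1/5})\big)\pi$ in which only the $L$ bits are declared integer.*

**Proof.** The lower bound follows from Proposition 1, since $\pi\ge p^2/2$.

For the upper bound, take $C$ from Lemma 5 and put $c=1/(3C)$. Define

$$k_0=\lfloor p^c\rfloor,\qquad k_{\nu+1}=\lceil C\log_2k_\nu\rceil,\qquad \kappa=\lfloor(\log_2\log_2p)^{1/5}\rfloor .$$

For large $p$, we have $k_3\le\kappa\le k_2\le k_1\le k_0$. Let $h$ be the threshold in Corollary 1 for $\kappa$ bits. Since $2^{\kappa^4}=(\log p)^{o(1)}$, we have $h=p^{o(1)}$. Also, $\rho(h,k_3)\le\rho(h,\kappa)\le1+O(1/\kappa)$.

We apply Lemma 5 three times. Since $(k_0k_1k_2)^Ch\le p^{1/3+o(1)}$, this gives

$$\rho(\sqrt p,\,k_0)\le1+O(1/\kappa).$$

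Now introduce the bits of the integer variables, padding with zeros up to length $k_0$. Partition $I$ into consecutive groups $I_1,I_2,\dots$, each with between $\lceil\sqrt p\rceil$ and $2\lceil\sqrt p\rceil$ elements. For each $\nu$, use one multiplier to form the products of the variables in $I_\nu$ with all the variables in $I_\nu\cup I_{\nu+1}\cup\dots\cup(N\setminus I)$. Equating the outputs with the corresponding $X$ variables gives a linearisation.

Each multiplier has both sides at least $\sqrt p$, and the total number of outputs is

$$\pi+\sum_\nu\binom{|I_\nu|}{2}=\pi+O(p^{3/2}).$$

The bounds on the bits add only $2L\le2p^{4/3}$ inequalities. □

We end the section with two remarks.

First, nothing is hidden in the equations. Use them to eliminate as many auxiliary continuous variables as possible. The equations that remain involve only $(\tilde x,x,X)$. They hold on a set of dimension at least $n+\pi-p$, in a space of dimension $L+n+\pi$. So at most $L+p=o(\pi)$ of them are needed.

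Second, Theorem 1 is false for $c=1$. If $I=N$ and every $u_i$ equals $2^n-1$, then Proposition 1 gives $\phi\ge n^2-n=(2-o(1))\pi$.

## 4 Few Integer Variables

We now turn to the case in which most variables are continuous. Throughout this section we assume that $\bar n\ge1$, and we write $y$ for the vector of continuous variables. For a possible value $t$ of $(x_1,\dots,x_p)$, let $\hat t=(1,t)\in\mathbb R^{p+1}$ and

$$W_t=\{\hat t\,y^T:\ y\in\mathbb R^{\bar n}\}\subseteq\mathbb R^{(p+1)\times\bar n}.$$

These spaces have dimension $\bar n$, any two of them meet only in $0$, and together they span $\mathbb R^{(p+1)\times\bar n}$. For $T\subseteq\{1,\dots,m\}$, we let $\mathbb R^T$ denote the vectors in $\mathbb R^m$ with support in $T$.

Both lower bounds in this section rest on the following lemma.

**Lemma 6** *Given a linearisation of size $m$, there are a subspace $V\subseteq\mathbb R^m$, a linear map $\psi:V\to\mathbb R^{(p+1)\times\bar n}$ and sets $T_t\subseteq\{1,\dots,m\}$ such that $\psi(V\cap\mathbb R^{T_t})=W_t$ for all $t$.*

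**Proof.** Let $H$ be the space of directions that preserve the equations, the variables $x_1,\dots,x_p$, and all variables declared integer. For $d\in H$, let $\ell(d)\in\mathbb R^m$ be the change in the slacks. Let $\Psi(d)$ be the change in the matrix whose first row is $y^T$ and whose other entries are the $X_{ij}$ with $i\in I$ and $j\notin I$.

Fix $t$. The solutions with $(x_1,\dots,x_p)=t$ form a countable union of polyhedra, one for each value of the variables declared integer. Their projections cover the box for $y$. So one of them, say $\Pi$, has a full-dimensional projection.

Let $T_t$ index those of the $m$ inequalities that are not tight on the whole of $\Pi$. No bound on $y$ is tight on the whole of $\Pi$. The direction space of the affine hull of $\Pi$ is therefore $\{d\in H:\ell(d)\in\mathbb R^{T_t}\}$. Since the products are exact on $\Pi$, the map $\Psi$ sends this space onto $W_t$.

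If $\ell(d)=0$, then $\Psi(d)$ lies in every $W_t$ and so is zero. Hence $\Psi=\psi\circ\ell$ for a linear map $\psi$ on $V=\ell(H)$. □

### 4.1 A single integer variable

**Theorem 2** *Let $p=1$, write $u$ for $u_1$, and put*

$$\gamma=\frac{u(u+1)}{\lfloor(u+1)^2/4\rfloor}=4-\frac{2}{\lfloor u/2\rfloor+1}.$$

*Then $\gamma\bar n\le\phi\le\gamma\bar n+O_u(1)$.*

**Proof.** For the lower bound, apply Lemma 6 and let $t\ne t'$. The space $V\cap\mathbb R^{T_t\cap T_{t'}}$ is mapped into $W_t\cap W_{t'}=\{0\}$. It has codimension at most $|T_t\setminus T_{t'}|$ in $V\cap\mathbb R^{T_t}$, whose image has dimension $\bar n$. So $|T_t\setminus T_{t'}|\ge\bar n$.

We now sum over the $u(u+1)$ ordered pairs, as in Plotkin's bound for codes [17]. An index that lies in exactly $d$ of the sets is counted $d(u+1-d)\le\lfloor(u+1)^2/4\rfloor$ times. This gives $m\ge\gamma\bar n$.

For the upper bound, let $U$ be a real vector space with basis $e_0,\dots,e_u$. Put

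$$f_0=e_0,\qquad f_1=e_1-e_0,\qquad g_t=e_t-f_0-tf_1 .$$

Let $U_0$ be the span of $g_2,\dots,g_u$. Then $U=\langle f_0,f_1\rangle\oplus U_0$ and $g_0=g_1=0$. Let $r=\lfloor(u+1)/2\rfloor$ and $b=\binom{u-1}{r-1}$.

Cut the continuous variables into blocks of size $b$, padding the last one with zeros. Regard a block $y$, and the block $z$ of corresponding $X$ variables, as elements of the exterior power $\Lambda^{r-1}U_0$. Introduce a vector of auxiliary variables $w\in\Lambda^rU_0$, and define

$$\omega=f_0\wedge y+f_1\wedge z+w\ \in\ \Lambda^rU .$$

In the basis formed from the $e_t$, the vector $\omega$ has a coordinate $\omega_S$ for each $r$-subset $S$ of $\{0,\dots,u\}$. This makes $\binom{u+1}{r}=\gamma b$ linear forms per block. We apply Lemma 1 to all blocks together, with $M$ sufficiently large, to impose the rule

$$\text{if } x_1=t,\ \text{ then } \omega_S=0 \text{ for all } S\not\ni t. \tag{10}$$

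The equations in (10) say precisely that $e_t\wedge\omega=0$. Since $e_t=f_0+tf_1+g_t$, the component of $e_t\wedge\omega$ in $f_0\wedge f_1\wedge\Lambda^{r-1}U_0$ is $f_0\wedge f_1\wedge(z-ty)$. So (10) forces $z=ty$. Conversely, if $z=ty$, then the choice $w=g_t\wedge y$ gives $\omega=e_t\wedge y$. This vector is bounded and satisfies (10).

Finally, we add the equation $X_{11}=\sum_tt^2\lambda_t$, with $\lambda$ as in the proof of Lemma 1. Including the bounds on the bits, the size is at most $\gamma b\lceil\bar n/b\rceil+2(u+1)+2k$. □

**Example 1** *For $u=3$, a block contains two products and needs one auxiliary variable. The six forms are*

$$\begin{aligned}
\omega_{01}&=z_1+z_2-2y_1-3y_2+w, & \omega_{02}&=y_1-z_1-2w, & \omega_{03}&=y_2-z_2+w,\\
\omega_{12}&=z_1+3w, & \omega_{13}&=z_2-2w, & \omega_{23}&=w .
\end{aligned}$$

*When $x_1=2$, for instance, rule (10) sets $\omega_{03}$, $\omega_{13}$ and $\omega_{01}$ to zero. The first two equations give $w=y_2$ and $z_2=2y_2$. The third then gives $z_1=2y_1$.* □

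### 4.2 A fixed number of integer variables

The next theorem shows how quickly the cost per product approaches one as $p$ increases. Its lower bound resembles the submatrix arguments used for matrix rigidity [9]. It uses the following lemma of Dvir *et al.* [6]: if $f$ is a non-zero polynomial of degree at most $d$ in $\nu$ variables over a field, and $S$ is a non-empty finite subset of the field, then the average order of vanishing of $f$ on $S^\nu$ is at most $d/|S|$.

**Theorem 3** *We always have*

$$\phi\ge\Big(p+\tfrac14\lfloor\sqrt p\rfloor\Big)\bar n .$$

*If $p$ and $k$ are fixed and $\bar n\to\infty$, then $\phi\le\big(p+2\sqrt p+4+o(1)\big)\bar n$.*

**Proof.** We begin with the upper bound. By subadditivity, $\mu(p,b,k)/b$ has a finite limit $\eta$ as $b\to\infty$. Lemma 2 gives $\eta\le p+r+\eta/r$. Taking $r=\lceil\sqrt p\rceil+1$, we obtain

$$\eta\le\frac{(p+r)r}{r-1}\le p+2\sqrt p+4 .$$

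The bits and the products within $I$ need a number of inequalities that does not depend on $\bar n$.

For the lower bound, apply Lemma 6 and write $m=(p+\theta)\bar n$. Since $\psi$ is onto,

$$\dim\ker\psi+\operatorname{codim}V=m-(p+1)\bar n=(\theta-1)\bar n .$$

Moreover, $|T_t|-\operatorname{codim}V\le\dim(V\cap\mathbb R^{T_t})\le\bar n+\dim\ker\psi$. Hence

$$\dim\ker\psi\le\theta\bar n\qquad\text{and}\qquad|T_t|\le\theta\bar n\ \text{ for all } t. \tag{11}$$

Let $\zeta$ be a linear right inverse of $\psi$, and let $j=\lfloor\sqrt p\rfloor$. For $t^1,\dots,t^j\in\mathbb R^p$, let $\Phi(t^1,\dots,t^j)$ be the $m\times j\bar n$ matrix of the map

$$(y^1,\dots,y^j)\ \mapsto\ \zeta\Big(\sum_{i=1}^j\hat t^{\,i}(y^i)^T\Big).$$

Its entries are affine functions of $t^1,\dots,t^j$.

Take $j^2$ distinct unit vectors in $\mathbb R^p$, split them into $j$ lists of length $j$, and place the $j$ corresponding matrices $\Phi$ side by side. The result has full column rank, because $\zeta$ is injective and the $j^2$ vectors $\hat t$ are linearly independent. Choose a non-zero maximal minor and take its Laplace expansion along the $j$ column blocks. A non-zero term of the expansion provides disjoint row sets $R_1,\dots,R_j$, each of size $j\bar n$, such that every $\det\Phi[R_\nu]$ is a non-zero polynomial in $t^1,\dots,t^j$.

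Each of these polynomials has degree at most $j\bar n$. At any point, it vanishes to order at least the corank of $\Phi[R_\nu]$. By the lemma from [6], the average corank over all $t^1,\dots,t^j\in\{0,1\}^p$ is at most $j\bar n/2$. We can therefore fix 0-1 vectors $t^1,\dots,t^j$ for which

$$\sum_{\nu=1}^j\operatorname{rank}\Phi[R_\nu]\ge j^2\bar n/2. \tag{12}$$

Let $T=T_{t^1}\cup\dots\cup T_{t^j}$. By Lemma 6, every column of $\Phi$ lies in $\mathbb R^T+\ker\psi$. Together with (11), this gives

$$\operatorname{rank}\Phi[R_\nu]\le\theta\bar n+|R_\nu\cap T|\qquad\text{and}\qquad|T|\le j\theta\bar n .$$

The left-hand side of (12) is thus at most $2j\theta\bar n$. Hence $\theta\ge j/4$. □

## 5 The Cost of a Strong Relaxation

In this section we assume that $u_i=2^k-1$ for all $i\in I$. By the *Harjunkoski relaxation* we mean the LP relaxation of the formulation based on (2), without the strengthening in [10].

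In the space of $x$ and $X$, it is cheap to match this relaxation. If $(x,X)$ satisfies the McCormick inequalities, then $\tilde x_{is}=x_i/u_i$ and $y_{isj}=X_{ij}/u_i$ satisfy (2). So, under the hypotheses of Theorem 1, appending the McCormick inequalities gives a linearisation of size at most $(5+o(1))\pi$ whose root bound is at least as good.

The situation changes if the comparison includes the bits. We show this with a fooling-set argument in the style of Yannakakis [20].

**Proposition 2** *Let $u_i=2^k-1$ for all $i\in I$, and consider a linearisation that has the bits $\tilde x$ among its variables. Suppose that the projection of its LP relaxation onto $(\tilde x,x,X)$ is contained in that of the Harjunkoski relaxation. Then its size is at least $(n-1)L/4-2n$.*

**Proof.** Let $I'=\{1,\dots,\lceil p/2\rceil\}$. Consider the triples $(i,s,j)$ with $i\in I'$, $0\le s<k$ and $j\in N\setminus I'$. There are at least $(n-1)L/4$ of them. For each triple, (2) implies

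$$X_{ij}\le\sum_{l<s}2^lx_j+\sum_{l\ge s}2^lu_j\tilde x_{il}. \tag{13}$$

At a solution of the linearisation, the slack of (13) is

$$\sum_{l<s}2^l(1-\tilde x_{il})\,x_j+\sum_{l\ge s}2^l\tilde x_{il}\,(u_j-x_j).$$

With each triple $(i,s,j)$ we also associate a solution. For $i'\in I'$, it has $\tilde x_{i'l}=1$ exactly when $(i',l)\le(i,s)$ in lexicographic order. It has $x_j=0$, and $x_{j'}=u_{j'}$ for every other $j'\notin I'$. The inequality of a triple has slack $2^su_j>0$ at its own solution.

Now take distinct triples $(i,s,j)$ and $(i',s',j')$, with $(i,s)\le(i',s')$. If $j\ne j'$, the first inequality is tight at the second solution. If $j=j'$, the second inequality is tight at the first solution.

Each inequality (13) is valid for the LP relaxation and is tight when $x=0$. By LP duality, its slack is a non-negative combination of the slacks of the $m+2n$ inequalities of the linearisation, where $m$ is the size. For each triple, pick one of these inequalities that has a positive multiplier and a positive slack at the triple's own solution. If two triples picked the same one, then neither of their inequalities (13) would be tight at the other's solution. So $m+2n$ is at least the number of triples. □

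Under the hypotheses of Proposition 2, the order $nL$ is therefore optimal once $n\ge2$ and $L$ is large. This applies in particular to the strengthened formulations in [10].

## 6 Conclusion

When there are many integer variables, each with at most $p^c$ bits, the size of the bounds has no first-order effect on the number of inequalities needed for an exact linearisation. That number is asymptotically the dimension of $F$, which is about a quarter of the size of the inexact McCormick relaxation of the same products. In this range, the factor $k$ in the formulation of Harjunkoski *et al.* pays for strength in the space of the bits, and exactness does not require it.

Several questions remain open. Our exponent $c$ is very small, and we do not know whether Theorem 1 holds whenever $k=o(p)$. We also do not know the exact constant in Theorem 3 for any $p\ge2$. Lastly, the construction behind Theorem 1 has large coefficients and needs very large $p$. It would be useful to find out whether small blocks, such as the one in Example 1, can help in computation.
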